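# Checkpointing with prediction windows: what the lead time is worth

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard analysis of checkpointing with prediction windows assumes that an early prediction is worth no more than one that leaves just enough time for a checkpoint. We show that this assumption can cost a polynomial factor in waste, and we determine the exponents.

In our model, faults form a renewal process and do not strike during downtime or recovery. Each fault is predicted independently, with a fixed recall in $(0,1)$, and lies uniformly in its window. False predictions are Poisson, and the precision is fixed. All checkpoints last $C$. The window length and the restart time are fixed multiples of $C$, at least $C$.

Let the lead time $L$ lie between a large enough multiple of $C\log(\mu/C)$ and $\mu$. Over all fault laws with mean time between faults at most $\mu$, the largest factor by which lead time $L$ improves on lead time $C$ is
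$$(\mu/C)^{1/4}+(L/C)^{5/11},$$
up to constants and a logarithmic factor on the second term. For non-increasing densities it is $\Theta((\mu/C)^{1/4})$, even with unlimited lead time. Our lower bounds on the waste cover all adaptive randomized strategies.

## 1 Introduction

We consider a platform whose mean time between faults (MTBF) is $\mu$, protected by checkpoints of length $C$. Without further information, the usual choice is a period close to $\sqrt{2\mu C}$, following Young [16] and Daly [8]. A fault predictor can lower the resulting waste. It announces a fraction $r$ of the faults (its recall), and a fraction $p$ of its announcements are correct (its precision).

Aupy, Robert, Vivien and Zaidouni [1] study predictors that locate a fault within a *window* of length $I$. They design three strategies and optimize their periods. They also argue that the *lead time* $L$, the delay between the announcement and the start of a window, does not matter once a checkpoint fits into it. They therefore set $L$ to the length of a proactive checkpoint, and present this as no loss of generality.

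The argument accounts for the predicted fault itself. However, a window also carries information on the *unpredicted* faults that precede it, and that information is useful only if it arrives before them. How much better can a strategy do with the same windows, announced earlier?

We answer this question in the framework of Section 2, with $C$ as the time unit. Let $W_L$ be the optimal waste with lead time $L$. Every strategy of [1], with any periods and any probability of trusting the predictor, has waste at least $W_1$. Let $\mathrm{Gain}(\mu,L)$ be the supremum of $W_1/W_L$ over all fault laws with MTBF at most $\mu$.

**Theorem 1.** *In the model of Section 2, fix $r\in(0,1)$, $p\in(0,1]$, $I\ge1$, and the total length $\Delta\ge1$ of a downtime and a recovery. There are constants $c_1,c_2,c_3>0$ such that, for $\mu$ large enough and $1\le L\le\mu$,*
$$c_1\Big(\min\big(e^{c_1L},\mu^{1/4}\big)+\Big(\frac{L}{\ln 2L}\Big)^{5/11}\Big)\le\mathrm{Gain}(\mu,L)\le c_2\min\big(e^{c_2L},\ \mu^{1/4}+L^{5/11}\big).$$
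*If the supremum is restricted to uptimes with a non-increasing density, it is $\Theta(\mu^{1/4})$ for every $L\in[c_3\ln\mu,\infty]$.*

There are thus three regimes.

| Lead time | Largest gain, up to constant factors |
|---|---|
| $1\le L\le c_3\ln\mu$ | $e^{\Theta(L)}$ |
| $c_3\ln\mu\le L\le\mu^{11/20}$ | $\mu^{1/4}$ |
| $\mu^{11/20}\le L\le\mu$ | between $(L/\ln L)^{5/11}$ and $L^{5/11}$ |

The contributions behind the theorem are: (i) lower bounds on the waste of every strategy, with no first-order approximation and no limit on the number of events per period; and (ii) two strategies, with fault laws on which they match these bounds to the accuracy stated above.

Section 2 sets up the model. Section 3 proves the lower bounds, and Section 4 analyzes the two strategies. Section 5 works out an example with the numerical parameters of [1]. Earlier work is discussed in Section 6, and Section 7 concludes.

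## 2 Framework

### 2.1 Checkpointing strategy

All checkpoints, regular or proactive, last $C=1$. This is the scenario $C_p=C$ of [1]. Each fault is followed by a downtime and a recovery, of total length $\Delta\ge1$, during which no fault strikes.

Faults occur at dates $t_0=0$ and $t_k=t_{k-1}+\Delta+X_k$. The *uptimes* $X_k\ge0$ are independent copies of a random variable $X$. The MTBF is $\mu=\Delta+\mathbb EX<\infty$, and we write $S(x)=\Pr(X\ge x)$. *Cycle* $k$ is the interval from $t_{k-1}$ to $t_k$.

Whenever the platform is working, a strategy may start a checkpoint. The checkpoint completes one unit later unless a fault strikes strictly earlier. A fault destroys all the work that has not been checkpointed. A strategy knows all parameters and the law of $X$. Its decisions may depend on past faults, past announcements and independent random bits.

### 2.2 Fault predictor

Each fault is predicted independently with probability $r\in(0,1)$, as in the simulations of [1]. If fault $k$ is predicted, its window has length $I\ge1$ and starts at $t_k-Z_k$, where the $Z_k$ are independent and uniform on $[0,I]$. False windows start at the points of an independent Poisson process of rate
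$$\lambda=\frac{r(1-p)}{p\mu}.$$

A window is announced $L\ge1$ units before it starts, or at time $0$ if that date is negative. The announcement gives the dates of the window and nothing else. We put $H=L+I$, so that no fault is announced more than $H$ units in advance.

### 2.3 Waste

The *loss* of a cycle is its length minus the work that it saves. The waste of a strategy is
$$\limsup_{n\to\infty}\frac1{n\mu}\sum_{k=1}^n\mathbb E[\text{loss of cycle }k],$$
and $W_L$ is its infimum over all strategies. A strategy can delay reading an announcement, so $W_L$ is non-increasing in $L$.

Within a cycle, we measure dates from the end of the recovery unless stated otherwise. A *plan* is a locally finite set $P\subset(0,\infty)$. Define
$$\mathrm{age}(P,x)=x-\max\big((P\cup\{0\})\cap[0,x]\big),\qquad \mathrm{cost}(P,x)=|P\cap(0,x]|+\mathrm{age}(P,x).$$
If checkpoints complete at the points of $P$ and the uptime is $x$, the loss is exactly $\Delta+\mathrm{cost}(P,x)$.

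Conversely, a strategy that learns each point of $P$ one unit ahead can *follow* $P$, by skipping each point that is less than one unit after the last retained point or after $0$. Its loss is at most $\Delta+\mathrm{cost}(P,x)$. Indeed, the age grows by less than one, and only if a checkpoint was skipped.

The optimal waste when the predictor is ignored is therefore
$$W_{\rm blind}=\frac{\Delta+A}{\mu},\qquad A=\inf_P\mathbb E\,\mathrm{cost}(P,X),$$
and $W_L\le W_1\le W_{\rm blind}$.

## 3 Lower bounds on the waste

We fix a strategy and a cycle $k$, and let $B\ge\Delta\ge1$ be the expected loss of that cycle. Our goal is to bound $A$ in terms of $B$. In this section, implied constants depend only on $r$.

### 3.1 What a strategy can see

Let $\omega$ consist of the faults before fault $k$ with their windows, all false windows, and the random bits. For a set $\mathcal W$ of further windows, let $P(\omega,\mathcal W)$ be the set of dates at which the strategy would complete checkpoints in cycle $k$ if it were run on $\omega$ and $\mathcal W$, and no further fault struck.

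Let $x\le X_k$. Suppose that $\mathcal W$ consists of windows of faults $k,k+1,\dots$, and omits none whose fault strikes before $x+H$. The omitted windows are announced at date $x$ or later, so the two runs agree before $x$. Hence
$$\text{the checkpoints completed in }(0,x]\text{ are the points of }P(\omega,\mathcal W)\cap(0,x].\tag{1}$$

For a first application, suppose that faults $k,\dots,k+\lceil H\rceil-1$ are all unpredicted. Faults are at least one unit apart, so (1) holds with $x=X_k$ and $\mathcal W=\emptyset$. This event, $\omega$ and $X_k$ are independent. Thus $B\ge\Delta+(1-r)^{\lceil H\rceil}A$, which gives the following bound.

**Proposition 2.** *For every fault law and every finite $L$, we have $W_L\ge(1-r)^{\lceil L+I\rceil}W_{\rm blind}$.*

In particular, $W_1=\Theta(W_{\rm blind})$ when $r$ and $I$ are fixed.

### 3.2 A strategy that ignores predictions

Let $\ell_0$ be the power of two in $[\mu,2\mu)$. A *cell* is an interval $J=[a,a+\ell)$, where $\ell\in\{1,2,4,\dots,\ell_0\}$ and $a\ge0$ is a multiple of $\ell$. The cell is *heavy* if
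$$\ell\,\Pr(X\in J)>S(a).$$
No cell of length $1$ is heavy. Starting from the cells of length $\ell_0$, we halve heavy cells until none remains. We then put a checkpoint at the left end of each final cell, except at $0$.

A final cell contributes at most $S(a)+\ell\Pr(X\in J)\le2S(a)$ to the expected cost. The sum of $S(a)$ over the initial cells is at most $1+\mathbb EX/\ell_0\le2$. Halving a cell with left end $a$ raises this sum by at most $S(a)$. Therefore
$$A\le4+2\sum_{[a,a+\ell)\text{ heavy}}S(a).\tag{2}$$

For $s\in\{1,\frac12,\frac14,\dots\}$, the *class* $(\ell,s)$ consists of the heavy cells of length $\ell$ with $s/2<S(a)\le s$. Each has probability more than $s/(2\ell)$, and together they have probability at most $s$. So a class has fewer than $2\ell$ cells.

In a non-empty class, let $a^*$ be the left end of the last cell. Since $S(a^*)>s/2$, Markov's inequality gives $a^*\le2\mu/s$. We distinguish two types of cells:

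1. **Far cells**, whose right end is at most $a^*-H$.
2. **Near cells**, which are all the others.

Any $m$ cells of the class contribute at most $ms$ to the sum in (2). Since $\sum_s s=2$, we may set aside two cells in each class at a total cost of $O(\log2\mu)$.

### 3.3 Far cells

Consider a class with $m\ge1$ far cells $J_1<\dots<J_m$. Let $P=P(\omega,\emptyset)$ and $n=1+|P\cap(0,a^*-H]|$. There are two ways to lose time.

1. **The fault comes late.** If $X_k\ge a^*$, then (1) holds with $x=a^*-H$, and the loss is at least $n$. Hence $B\ge(s/2)\,\mathbb En$. It follows that $n\le4B/s$ with probability at least $1/2$.

2. **The fault comes without warning.** If fault $k$ is unpredicted and $X_{k+1}\ge H$, then (1) holds with $x=X_k$. This event is independent of $(\omega,X_k)$. As $H\le a^*$, its probability is at least $(1-r)s/2$. Hence $B\ge(1-r)(s/2)\,\mathbb E\,\mathrm{age}(P,X_k)$.

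Assume that $ms>16B$, and fix $\omega$ with $n\le4B/s<m/4$. Put $d=\lfloor m/(4n)\rfloor$, so that $d\ge1$ and $d\ge m/(8n)$. Call an index $i$ *protected* if $i\le d$, or if $P$ meets the convex hull of $J_{i-d}\cup J_i$.

A point of $P$ lies in at most $d+1$ of these hulls. So at most $d+(n-1)(d+1)\le2nd\le m/2$ indices are protected. If $i$ is not protected, the age is at least $d\ell$ throughout $J_i$. Thus
$$\mathbb E[\mathrm{age}(P,X_k)\mid\omega]\ge\frac m2\cdot\frac s{2\ell}\cdot d\ell\ge\frac{m^2s}{32n}\ge\frac{m^2s^2}{128B}.$$
The second case now gives $B^2\ge(1-r)m^2s^3/512$. Hence $ms=O(B/\sqrt s)$, which is also true when $ms\le16B$.

We also know that $m<2\ell$ and $m\ell\le a^*\le2\mu/s$. Altogether,
$$ms=O\Big(B\min\big(s^{-1/2},\ s\ell,\ \mu/\ell\big)\Big).\tag{3}$$

It remains to sum over the classes. Call the three terms of the minimum $x,y,z$, and let $\gamma=\mu^{1/4}$. Since $x^2yz=\gamma^4$, the minimum is at most $\gamma$. If it exceeds $2^{-i}\gamma$, with $i\ge1$, then $x,y,z$ all lie between $2^{-i}\gamma$ and $2^{3i}\gamma$. This leaves $O(i^2)$ pairs $(\ell,s)$. As $\sum_i i^22^{-i}$ converges, the far cells contribute $O(B\mu^{1/4})$ to (2).

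### 3.4 Near cells

Here the strategy may see useful windows, and we must bound the information that they carry. We write $\mathrm{Ent}$ for entropy and $\mathrm{MI}$ for mutual information, in nats. Besides the chain rule and data processing, we use two maximum-entropy facts [7]:

- A density supported on a set of volume $v$ has differential entropy at most $\ln v$.
- A random positive integer of mean $\beta$ has entropy at most $1+\ln\beta$.

Consider a class with $m\ge3$ near cells, and let $M$ be the length of their convex hull. Then $m\ell\le M<H+2\ell$, so $\ell<H$ and
$$m\ell\le M\le3H.\tag{4}$$
Also $M\le a^*+\ell\le2a^*$, and so
$$\mathbb E\min(X,H)\ge S(a^*)\min(a^*,H)\ge sM/6.\tag{5}$$

Let $\nu$ be the following law: choose a near cell uniformly, then draw $X$ conditioned on lying in that cell. With $\varepsilon=ms/(2\ell)$, the law of $X$ dominates the measure $\varepsilon\nu$. We can therefore generate the uptimes by *marking* each independently with probability $\varepsilon$, drawing the marked ones from $\nu$, and drawing the others from the remaining law.

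For $j\in\{1,2,3,4\}$, let $\mathcal E_j$ be the event that $X_k,\dots,X_{k+j-1}$ are marked and faults $k,\dots,k+j-2$ are unpredicted. Then
$$\Pr(\mathcal E_j)=(1-r)^{j-1}\varepsilon^j.$$
We condition on $\mathcal E_j$, and call the marked uptimes $V_1,\dots,V_j$. They are independent with law $\nu$, and $V_1=X_k$.

**What is visible.** Let $N\ge1$ be the number of faults in $[t_{k+j-1},t_{k+j-1}+H)$. It is bounded, and its law does not depend on $j$. It equals the number of further cycles needed to reach total length $H$. If these lengths are truncated at $H$, that number is unchanged and their sum is at most $2H$. Wald's identity and (5) give
$$\mathbb EN\le\frac{12H}{sM}.\tag{6}$$

Let $\xi$ consist of $\omega$, the uptimes from $X_{k+j}$ on, and the list of which faults from $k+j-1$ on are predicted. It determines $N$. It is independent of the $V_i$ and of the offsets $Z_i$ with $i\ge k$. Define
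$$Y_j=\big(V_1+\dots+V_j-Z_{k+j-1+i}\big)_{0\le i<N}.$$
The pair $(\xi,Y_j)$ determines the set $\mathcal W$ of windows of these $N$ faults. This set satisfies the condition of (1) with $x=X_k$. So the loss is $\Delta+\mathrm{cost}(P,V_1)$, where $P$ is a function of $(\xi,Y_j)$. We put
$$\iota_j=\mathrm{MI}(V_1;\xi,Y_j),$$
computed conditionally on $\mathcal E_j$.

**The information available.** Let $h_j(n)$ be the differential entropy of $Y_j$ given $N=n$, and let $h_0(n)=n\ln I$. Given $V_1$ and $N$, the vector $Y_j$ is distributed as a translate of $Y_{j-1}$, where $Y_0$ consists of the offsets alone. Hence
$$\iota_j=\mathbb E[h_j(N)-h_{j-1}(N)].$$

Given $N=n$, the vector $Y_4$ lies in the set swept by a cube of side $I$ translated along $(4M,\dots,4M)$. That set has volume $I^n(1+4Mn/I)$. Telescoping, Jensen's inequality and (6) give
$$\iota_1+\iota_2+\iota_3+\iota_4\le\ln\Big(1+\frac{4M\,\mathbb EN}{I}\Big)\le\ln\frac{49H}{sI}.\tag{7}$$

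**The information needed.** Let $K$ be the near cell containing $V_1$. It is uniform, so
$$\iota_j\ge\ln m-\mathrm{Ent}(K\mid\xi,Y_j).$$
For $j=1$, one coordinate of $Y_1$ confines $V_1$ to an interval of length $I$. This interval meets at most $2+I/\ell\le3I$ cells. Thus
$$\iota_1\ge\ln\frac m{3I}.\tag{8}$$

For $j\ge2$, rank the near cells by the smallest value of $\mathrm{cost}(P,\cdot)$ on each, breaking ties from left to right. A point of cost at most $t$ lies at most $t$ after one of the first $\lfloor t\rfloor+1$ points of $P\cup\{0\}$. If $t\le\ell$, such points meet at most $2(t+1)$ cells. If $t>\ell$, the same bound holds because $m<2\ell$.

The rank of $K$ is therefore at most $2(1+\mathrm{cost}(P,V_1))$, which is at most twice the loss. Its mean given $\mathcal E_j$ is at most $2B/\Pr(\mathcal E_j)$. The rank and $P$ determine $K$, so
$$\iota_j\ge\ln\frac{m(1-r)^{j-1}\varepsilon^j}{2eB}.\tag{9}$$

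**Combining the estimates.** Inserting (8) and (9) into (7) gives $m^4\varepsilon^9=O(B^3H/s)$. With $\varepsilon=ms/(2\ell)$, this reads
$$(ms)^{13}=O(B^3H\ell^9s^3).$$
By (4), we also have $ms\le3Hs/\ell$. Hence
$$ms=O\Big(B\,s^{3/13}\min\big((H\ell^9)^{1/13},\ H/\ell\big)\Big).$$
Both terms of the minimum equal $H^{5/11}$ at $\ell=H^{6/11}$. The minimum decreases geometrically as $\ell$ runs through the powers of two on either side of this value. The sum over $s$ is geometric too. So the classes with at least three near cells contribute $O(BH^{5/11})$ through these cells.

Adding the far cells and the cells set aside, we obtain $\Delta+A=O\big(B(\mu^{1/4}+H^{5/11})\big)$. This holds for every strategy and every cycle, which proves the following.

**Theorem 3.** *There is $c>0$, depending only on $r$, such that for every fault law, all $\Delta,I\ge1$ and every finite $L\ge1$,*
$$W_L\ge\frac{c\,W_{\rm blind}}{\mu^{1/4}+(L+I)^{5/11}}.$$

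### 3.5 Non-increasing densities

Suppose now that $X$ has a non-increasing density $f$. This covers Weibull laws of shape at most one, and mixtures of Exponential laws. We allow $L=\infty$.

Consider a class with $m+1\ge2$ cells in all. Then $a^*\ge m\ell$. The last cell has probability more than $s/(2\ell)$, so $f\ge s/(2\ell^2)$ on $(0,a^*]$.

Assume that fault $k$ is unpredicted, and let $w=X_k+X_{k+1}$. All windows are then determined by $w$ and by data independent of $(X_k,X_{k+1})$. We fix those data, so that the plan $P$ depends on $w$ alone. The joint density of $(X_k,w)$ is $f(x)f(w-x)$, and each factor is at least $f(w)$.

Take $w$ at least $a^*$ and at least the median of $X$. Let $n=1+|P\cap(0,a^*/2]|$. We use two ranges of $x$.

1. On $[w/2,w]$, the loss is at least $n$. The joint density integrates over this range to at least $f(w)\Pr(X\le w/2)\ge f(w)\Pr(X\le w)/2\ge f(w)/4$.
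2. On $(0,a^*/2)$, the joint density is at least $f(w)s/(2\ell^2)$. The plan cuts this range into at most $n$ pieces, so the age integrates to at least $(a^*/2)^2/(2n)$.

Together, the two ranges contribute at least
$$f(w)\Big(\frac n4+\frac{sm^2}{16n}\Big)\ge f(w)\,\frac{m\sqrt s}4.$$
The integral of $f(w)$ over the admissible $w$ is $\min(S(a^*),1/2)\ge s/2$. Hence $B\ge(1-r)ms^{3/2}/8$.

The bounds $m<2\ell$ and $m\ell\le2\mu/s$ still hold. So (3) applies to all cells of the class but one, and the summation of Section 3.3 yields the following.

**Theorem 4.** *There is $c>0$, depending only on $r$, such that if $X$ has a non-increasing density, then $W_L\ge c\,W_{\rm blind}/\mu^{1/4}$ for every $L\in[1,\infty]$.*

## 4 Checkpointing strategies with long lead times

In this section $r,p,\Delta,I$ are fixed, and implied constants may depend on them.

### 4.1 Strategy EARLY

The strategy INSTANT of [1] takes one checkpoint per window, just before the window starts. EARLY takes it as soon as the window is announced. Precisely, it follows the plan made of the multiples of a period $T\ge1$ and of the dates one unit after each announcement.

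Let $\eta$ be the probability that no predicted fault lies in $[t_k,t_k+L-1]$. This event is independent of $X_k$. Given $X_k=x$, we account for the loss beyond $\Delta$ in three parts.

1. **Periodic points and false windows.** We charge one unit to each such point in $(0,x]$, even if it is skipped. The mean charge is at most $x/T+\lambda x$.

2. **True windows.** If a true window gives a point in $(0,x]$, it starts after $0$. It therefore belongs to fault $k$ or a later fault, and its checkpoint lies within $[x-H,x]$. We charge this whole interval, which costs $H$.

3. **Work destroyed before $x-H$.** Suppose that a predicted fault lies in $[x,x+L-1]$. Its point lies in $[x-H+1,x]$. Whether or not this point is retained, the last checkpoint, or the end of the recovery, is no earlier than $x-H$. Nothing more is lost. Otherwise, the last multiple of $T$ limits the destroyed work to $x\bmod T$. If that multiple was skipped, one more unit may be lost, and it has already been charged.

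The loss never exceeds the length of the cycle, so
$$\mathbb E[\text{loss}\mid X_k=x]\le\Delta+\min\Big(x,\ \frac xT+\lambda x+H+\eta\,(x\bmod T)\Big).\tag{10}$$

**The fault law.** We let faults come in bursts. With probability $1-\varepsilon$, an uptime is *short*, Exponential with mean $1$. Otherwise it is *long*, Exponential with mean $M$. We choose $M$ so that the MTBF is $\mu$. For large $\mu$, this gives $\mu/2\le\varepsilon M\le\mu$.

For any plan, the set where the cost is at most $t$ has length at most $t(t+1)$. For $t=\sqrt M/2\ge1$, this is at most $M/2$. A long uptime has density at most $1/M$, so it avoids this set with probability at least $1/2$. Therefore
$$A\ge\varepsilon\sqrt M/4=\Omega(\sqrt{\varepsilon\mu}).\tag{11}$$

**Waste minimization.** Starting at a fault, the number of cycles until the first predicted fault (possibly that fault itself) is geometric, with mean $(1-r)/r$. If all uptimes were short, their total length would have a finite exponential moment. It would then exceed $t-1$ with probability $O(e^{-\beta t})$, for some $\beta=\beta(r,\Delta)>0$.

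We run EARLY with lead time
$$L'=\min\Big(L,\frac{\ln\mu}{2\beta}\Big),\qquad\text{and we take}\qquad\varepsilon=e^{-\beta L'}\ge\mu^{-1/2},\quad T=\sqrt{M/\varepsilon}.$$
A long uptime precedes the first predicted fault with probability at most $\varepsilon/r$. Hence $\eta=O(\varepsilon)$. By (10), the expected loss of a cycle is at most
$$\Delta+1+\varepsilon\Big(\frac MT+\lambda M+L'+I+\eta T\Big)=O(1+\varepsilon\sqrt\mu)=O(\varepsilon\sqrt\mu).$$
Here we used $\varepsilon\lambda M\le\lambda\mu=O(1)$ and $\varepsilon L'\le1/\beta$. With (11) and Proposition 2, this gives $W_1/W_L=\Omega(\varepsilon^{-1/2})$.

**Theorem 5.** *For $\mu$ large enough and every $L\ge1$, there is a mixture of two Exponential laws with MTBF $\mu$ such that*
$$W_1/W_L=\Omega\big(\min(e^{\beta L/2},\mu^{1/4})\big).$$
*If $L\ge(\ln\mu)/(2\beta)$, this law has $W_1=\Omega(\mu^{-3/4})$ and $W_L=O(1/\mu)$.*

In the latter case, EARLY is within a constant factor of $\Delta/\mu$, the waste due to downtime and recovery alone.

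### 4.2 Strategy DECODE

Section 3.4 suggests how to go beyond the exponent $1/4$. The sum of a few rare uptimes should reveal much about each term. We obtain this with a code that has five free digits and six check digits.

**The code.** Let $g$ be a large prime and $b=10g$. For $(v,w,x,y,z)\in\{0,\dots,g-1\}^5$, form the integer whose base-$b$ digits, from the most significant, are
$$1,\quad v,\ w,\ x,\ y,\ z,\quad x^2,\quad y^2,\ y^3,\quad z^2,\ z^3,\ z^4,$$
with all powers reduced modulo $g$. These $g^5$ *codewords* lie in $[b^{11},2b^{11})$. Any two differ in a free digit, and hence by at least $b^6/2$.

For an integer $\sigma$, let $\mathrm{List}(\sigma)$ be the set of codewords that appear in some representation of $\sigma$ as a sum of at most ten codewords. Such a sum has no carries. So $\sigma$ determines the number $j$ of terms and the sum of each digit.

For $j\le4<g$, Newton's identities show that the first $j$ power sums determine a multiset of $j$ residues modulo $g$. Thus $\sigma$ determines the multiset of the $z$'s if $j\le4$, that of the $y$'s if $j\le3$, and that of the $x$'s if $j\le2$. We obtain the following bounds.

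| Number $j$ of terms | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ to $10$ |
|---|---|---|---|---|---|---|
| Size of the list, at most | $0$ | $1$ | $8g^2$ | $9g^3$ | $4g^4$ | $g^5$ |

In all cases,
$$|\mathrm{List}(\sigma)|\le9g^j.\tag{12}$$

**The fault law.** Let $\theta=5I$ and $\Pi=24\,\theta b^{11}$. With probability $1-1/g$, a cycle is *regular* and has length $\Pi$. Otherwise it is *shortened* and has length $\Pi-\theta d$, where $d$ is a uniform codeword. The MTBF lies in $[\Pi/2,\Pi]$, so $\mu=\Theta(g^{11})$.

Consider any plan. If it has at least $g^5/2$ points in $(0,\Pi-\Delta]$, regular cycles give it an expected cost $\Omega(g^5)$. Otherwise, we use the fact that the $g^5$ shortened uptimes are at distance at least $\theta b^6/2$ from each other and from $0$. At least half of them then have age at least $\theta b^6/2$, and the expected cost is at least $\theta b^6/(4g)$. In both cases,
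$$A=\Omega(g^5).\tag{13}$$

**The strategy.** Take the fault that opens the cycle as the time origin, and number the following faults $1,2,\dots$. All windows starting in $(0,L]$ are already known. Call two windows *twins* if their starts differ by an amount in $[\Pi-I,\Pi+I]$. DECODE proceeds as follows.

1. It finds the earliest date $u\in(0,L-2\Pi]$ at which the first of two twins starts. If there is none, it takes no checkpoint in this cycle.
2. It rounds $-u/\theta$ to the nearest integer and reduces the result modulo $24b^{11}$, obtaining $\sigma$.
3. It follows the plan
$$\{\Pi-\Delta\}\cup\{\Pi-\Delta-\theta d:\ d\in\mathrm{List}(\sigma)\},$$
whose points are measured, as usual, from the end of the recovery.

**The waste.** Group the cycles into pairs $(1,2),(3,4),\dots$. Pair $i$ is *good* if faults $2i-1$ and $2i$ are predicted and cycle $2i$ is regular. Pairs are good independently, with probability at least $\rho=r^2/2$. Let $\tau$ be the index of the first good pair, and let $G$ be the number of shortened cycles among the first $2\tau$.

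If $G\ge j$, there are $j$ shortened cycles whose last index $i$ is at most $2\tau$. All pairs before the one containing $i$ are bad, and at least $\lceil i/2\rceil-j$ of them contain none of these $j$ cycles. For $1\le j\le11$, a union bound gives
$$\Pr(G\ge j)\le g^{-j}\sum_{i\ge j}\binom{i-1}{j-1}(1-\rho)^{\lceil i/2\rceil-j}=O(g^{-j}).\tag{14}$$

Assume that $L\ge c\,\Pi\ln\Pi$, with $c$ large enough. Each of the following events has probability $O(1/\Pi)$.

1. $(2\tau+2)\Pi>L$. This follows from the geometric tail of $\tau$.
2. $G\ge11$. This follows from (14).
3. Two false windows are twins, and the first starts in $(0,2\tau\Pi]$. The mean number of such pairs is $2\Pi\,\mathbb E\tau\cdot\lambda\cdot2I\lambda$, and $\lambda=O(1/\Pi)$.

The loss is always at most $\Pi$, so these events contribute $O(1)$ to its mean.

Suppose that none of them occurs. The windows of faults $2\tau-1$ and $2\tau$ are twins, so $u$ exists and $u\le t_{2\tau-1}$. One of the two twins found by DECODE is a true window. It starts after the origin, so it belongs to a fault $i\ge1$. The date $t_i$ is within $2I$ of $u$ or of $u+\Pi$. In particular $t_i\le t_{2\tau}+2I$, so $i\le2\tau$.

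We have $t_i=i\Pi-\theta\sigma'$, where $\sigma'$ is the sum of the codewords of the shortened cycles among the first $i$. This sum has at most $G\le10$ terms, so $0\le\sigma'<24b^{11}$. Since $2I<\theta/2$, the rounding is exact and $\sigma=\sigma'$.

The plan therefore contains the uptime of the current cycle, whether that cycle is regular or shortened. By (12), the loss is at most $\Delta+1+9g^G$. By (14), the expected loss is at most
$$O(1)+9\sum_{j=0}^{10}g^j\Pr(G\ge j)=O(1).$$
Together with (13) and Proposition 2, this proves the following.

**Theorem 6.** *There is a constant $c$ such that, for every large enough prime $g$, some fault law with MTBF $\mu=\Theta(g^{11})$ has $W_1=\Omega(\mu^{-6/11})$, and has $W_L=O(1/\mu)$ for all $L\ge c\,\mu\ln\mu$.*

### 4.3 Proof of Theorem 1

Since $W_1\le W_{\rm blind}$, the upper bound on the gain follows from Proposition 2 and Theorem 3.

Theorem 5 gives the first term of the lower bound. For the second term, we may assume that $L$ is large, because the gain is always at least $1$. By Bertrand's postulate, we can choose $g$ in Theorem 6 so that the MTBF is $\Theta(L/\ln L)$ and the condition on $L$ holds. This MTBF is at most $L\le\mu$, and the gain is $\Omega((L/\ln L)^{5/11})$. The larger of the two terms is at least half their sum.

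The statement on non-increasing densities follows from Theorems 4 and 5, with $c_3=1/(2\beta)$. ∎

## 5 Numerical results

The constants above are not optimized. We now show, by direct calculation, that the effect can appear at the scale considered in [1].

We take from that paper checkpoints, recoveries and windows of 600 s, a downtime of 60 s, $r=0.85$, $p=0.82$, and an MTBF of 4,010 min. In our units, $I=1$, $\Delta=1.1$ and $\mu=401$. We replace its fault laws by a simple bursty one: the uptime is $0$ with probability $0.9$, and otherwise Exponential with mean $M=3999$.

**Lead time of 35 minutes.** Here $L=3.5$ and $H=4.5$. Considering fault $k$ and the next two faults gives
$$\eta\le0.15\,\big(0.1+0.9\cdot0.15\,(0.1+0.9\cdot0.15)\big)<0.02.$$
We run EARLY with $T=640$. We have $\lambda M<1.87$, and an Exponential variable reduced modulo $T$ has mean at most $T/2$. By (10),
$$W_{3.5}\le\frac{1.1+0.1\,(6.25+1.87+4.5+6.4)}{401}<0.75\%.$$

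**Lead time of 10 minutes.** Here $L=1$. A checkpoint that completes at $t$ is decided without seeing the window of any fault later than $t+1$. Let $P=P(\omega,\emptyset)$. Every $t\in P$ with $t+1<X_k$ is completed. If fault $k$ is unpredicted, the strategy carries out $P$ up to $X_k$, because $\Delta>1$.

For an Exponential uptime $X$ of mean $M$, the expected loss beyond $\Delta$ is thus at least
$$e^{-1/M}\,\mathbb E|P\cap(0,X]|+0.15\,\mathbb E\,\mathrm{age}(P,X).$$
Put $\kappa=0.15M$. Consider a segment of length $Mt$ between consecutive points of $P\cup\{0,\infty\}$. Conditionally on being reached, it contributes
$$e^{-1/M}e^{-t}+\kappa\big(1-(1+t)e^{-t}\big).$$
This is at least $33.5\,(1-e^{-t})$. Indeed, with $y=33.5/\kappa$, the difference multiplied by $e^t$ has minimum
$$e^{-1/M}+\kappa\big(y+\ln(1-y)\big)\ge0.999-\frac{\kappa y^2}{2(1-y)}>0.$$
The factor $1-e^{-t}$ is the conditional probability that the fault strikes in the segment. Summing over the segments gives
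$$W_1\ge\frac{1.1+0.1\cdot33.5}{401}>1.10\%.$$

On this law, 25 more minutes of notice let EARLY waste over 30% less than any strategy with the minimal lead time.

## 6 Related work

The closest work is that of Aupy et al. on prediction windows [1] and on exact-date predictions [2]. Both papers use the lead time only to decide whether a proactive checkpoint fits. Bouguerra et al. [5] also combine proactive and preventive checkpoints. More recently, Chakravertty and Rayyan [6] varied the lead time experimentally under Poisson interruptions, and recommend a value just above the checkpoint time. Our examples do not conflict with this advice, since their faults are far from Poisson.

Non-memoryless faults have been studied without a predictor. Tiwari et al. [14] exploit their temporal locality. Aupy, Robert and Vivien [3] examine cascades of faults. Nurmi et al. [12] derive checkpoint schedules from fitted availability laws, including mixtures of Exponential laws. In admission control for queues, Spencer, Sudan and Xu [13] showed that a logarithmic lookahead can change the order of magnitude of the optimal cost. Theorem 5 is a result of the same kind, with a different mechanism.

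Several of our tools are classical. The splitting of Section 3.2 is an adaptive dyadic partition, as used in approximation theory. Expressing the information that a sum carries on one term as a difference of entropies goes back to Kaimanovich and Vershik [9]. Bounding entropy by an expected rank is Massey's guessing argument [11]. The code of Section 4.2 builds on Sidon and $B_h$ sets [4], in particular on their construction from power sums [10]. Woo [15] relates such sets to the conditional entropy of summands given their sum.

We know of no earlier bounds on the factor by which the lead time alone can change the optimal checkpointing waste.

## 7 Conclusion

We have measured how far the strategies of [1] can be improved when the same windows are announced earlier. In the model of Section 2, with $r$, $p$, $I/C$ and $\Delta/C$ fixed, the findings are as follows.

- With the minimal lead time, the predictor improves on the best prediction-free strategy by at most a constant factor, for every fault law.
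- A lead time of order $C\log(\mu/C)$ can bring a further factor of order $(\mu/C)^{1/4}$. It suffices to take the proactive checkpoint at the announcement. For non-increasing densities, no strategy and no lead time achieve a larger order.
- For general laws, the largest gain keeps this order until $L/C$ reaches $(\mu/C)^{11/20}$. From there up to $L=\mu$, it is $(L/C)^{5/11}$ within a logarithmic factor.

These are worst-case results, and the law of Section 4.2 is designed to be extremal. We do not claim large gains for the Exponential and Weibull laws simulated in [1]. It remains open to remove the logarithmic gap, to find the exponent for general laws with unlimited lead time, and to evaluate EARLY on production logs.

## References

1. G. Aupy, Y. Robert, F. Vivien, D. Zaidouni. Checkpointing strategies with prediction windows. arXiv:1302.4558, 2013.
2. G. Aupy, Y. Robert, F. Vivien, D. Zaidouni. Checkpointing algorithms and fault prediction. *J. Parallel Distrib. Comput.* 74(2), 2014. arXiv:1302.3752.
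3. G. Aupy, Y. Robert, F. Vivien. Assuming failure independence: are we right to be wrong? *IEEE Cluster*, 2017.
4. R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.* 37, 1962.
5. M. S. Bouguerra et al. Improving the computing efficiency of HPC systems using a combination of proactive and preventive checkpointing. *IPDPS*, 2013.
6. A. Chakravertty, MD Rayyan. Argus: a real-EKS study of when predicting spot interruptions beats simple checkpointing. arXiv:2609.39067, 2026.
7. T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
8. J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. *Future Gener. Comput. Syst.* 22(3), 2006.
9. V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11(3), 1983.
10. B. Lindström. Determination of two vectors from the sum. *J. Combin. Theory* 6, 1969.
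11. J. L. Massey. Guessing and entropy. *IEEE ISIT*, 1994.
12. D. Nurmi, J. Brevik, R. Wolski. Minimizing the network overhead of checkpointing in cycle-harvesting cluster environments. *IEEE Cluster*, 2005.
13. J. Spencer, M. Sudan, K. Xu. Queuing with future information. *Ann. Appl. Probab.* 24(5), 2014.
14. D. Tiwari, S. Gupta, S. S. Vazhkudai. Lazy checkpointing: exploiting temporal locality in failures to mitigate checkpointing overheads on extreme-scale systems. *DSN*, 2014.
15. J. O. Woo. Sharp entropic stability for Sidon sets and their generalizations. arXiv:2609.23922, 2026.
16. J. W. Young. A first order approximation to the optimum checkpoint interval. *Commun. ACM* 17(9), 1974.
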